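\documentclass{IEEEtran}
\usepackage{mathtools,amssymb,amsthm,bm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\Flat}{flat}
\DeclareMathOperator{\Ramp}{ramp}

\begin{document}

\title{Tropical Group Testing, Three Points at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropical group testing models a pooled PCR test as a minimum of delayed
cycle threshold (Ct) values. Wang, Gabrys, and Vardy proved that $3D+1$
adaptive tests recover $D$ infected persons and their Ct values, whatever
the size of the population and without prior knowledge of $D$. We give a
short proof of this theorem. Test $t$ delays person $j$ by $tj$ cycles,
and its result is plotted as a point in the plane. Whenever three points
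are collinear, the slope of their line is a patient and the intercept is
her Ct value. She is removed, the three points are erased, and testing
goes on. A separate argument treats delays of at most $\ell$ cycles and
lowers the known bound from about $4D\log_\ell N$ tests to
$D\log_{\ell+1}N+O(D)$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{polymerase} chain reaction (PCR) test counts how many
doublings it takes for a virus to become detectable. This count is the
\emph{cycle threshold} (Ct) value. Since the scale is logarithmic, a pool
reads almost exactly like its strongest specimen, and the weaker ones are
\emph{masked}. Wang, Gabrys, and Vardy \cite{WGV23} proposed to counter
masking by letting specimens enter the tube at different cycles. They
named the resulting model \emph{tropical group testing}.

Their main theorem for an arbitrary number $D$ of infections is that
$3D+1$ adaptive tests suffice, however large the population is
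\cite[Theorem~40]{WGV23}.\footnote{Statement numbers refer to the arXiv
version of \cite{WGV23}. Its nonadaptive constructions are independent of
this theorem and are not our subject.} Their protocol locates a suspect
with two tests and checks her with a third. If the check fails, it splits
a pile of people in two; if the check succeeds, it merges two piles. Three
lemmas interpret the test results, and an induction on a budget function
over tuples of piles counts the tests. We know of no other proof in the
literature.

In this paper we regard each patient as a line and each test result as a
point. The protocol keeps a single pool and fixes all delays in advance.
The number $3D+1$ then has a direct meaning: three points for each line,
and one negative test at the end.

\subsection{Contributions of this paper}

\begin{itemize}
\item We prove the $3D+1$ theorem from the definitions, with no lemmas
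  (Theorem~\ref{thm:main}). As in \cite{WGV23}, the protocol makes no
  errors, is not told $D$, uses integer delays, and returns exact Ct
  values. These values may be unbounded and need not be integers.
\item As a supplement, we treat limited delays (Theorem~\ref{thm:short}).
  For $N$ persons, $3D+1$ tests still suffice when delays are below $N$.
  When delays are at most $\ell$, we remove the factor $4$ from the main
  term of \cite[Theorem~41]{WGV23}, as asked in the open problems of that
  paper.
\end{itemize}

\subsection{Organization of this paper}

Section~\ref{sec:background} covers earlier work and the model.
Section~\ref{sec:main} gives an example, the protocol, and the complete
proof of the $3D+1$ theorem. Section~\ref{sec:discussion} compares the
two proofs and lists open problems. The appendix is needed only for
limited delays.

\section{Background and Problem Statement}\label{sec:background}

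\subsection{Tropical group testing}

With one patient, two tests are enough, because the difference of the
results identifies her \cite[Theorem~8]{WGV23}. In our picture, this is
the fact that two points determine a line. Delays taken from a
multiplication table also appear in that paper, reduced modulo $p$, in
nonadaptive codes for two patients \cite[Theorems~13 and~17]{WGV23}.

Later work has concentrated on nonadaptive testing. Kwan and Wang
\cite{KW23} construct the block designs that tropical codes call for.
Paligadu, Johnson, and Aldridge \cite{PJA24} analyze decoders with small
error probability. A neighboring model is cascaded group testing
\cite{MKB24}, where a test names the first patient in an ordered list and
$D$ adaptive tests find $D$ patients. Widely spaced delays can imitate
such a test if a bound on the finite Ct values is known. No such bound is
assumed here.

\subsection{Geometric probing}

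Cole and Yap \cite{CY87} reconstruct a convex $n$-gon from $3n$ probes,
each of which returns a boundary point. See \cite{DEY86, Li88, Ski88} for
other kinds of probes. From this literature we borrow the observation that
three collinear boundary points certify an edge, along with the habit of
charging three probes to each edge.

Probing a fixed shape reveals only its boundary, and a masked patient
contributes nothing to the boundary that we probe. So we must delete lines
as we find them. What we add is that a deletion, if made immediately,
invalidates no measurement other than the three that caused it. None of
the results cited in this section is used in our proofs.

\subsection{Problem statement}

Person $j\in[N]\coloneqq\{1,\dotsc,N\}$ has an unknown Ct value
$x_j\in\mathbb R\cup\{\infty\}$. She is a \emph{patient} if $x_j$ is
finite and \emph{healthy} otherwise. A \emph{test} assigns each person a
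delay $\delta_j\in\{0,1,2,\dotsc\}\cup\{\infty\}$ and returns
\[
  \bm\delta\odot\bm x\coloneqq\min_j\,(\delta_j+x_j).
\]
An infinite delay leaves a person out. A finite result is called
\emph{positive} and the result $\infty$ \emph{negative}. The minimum of
the empty set is $\infty$.

\begin{dfn}[{After \cite[Definition~3]{WGV23}}]
An \emph{$R$-$(T,N,D)$-tropical protocol} runs at most $T$ tests in at
most $R$ rounds, choosing each round from the earlier results, in such a
way that the results determine $\bm x$ among all vectors with at most $D$
finite entries. It is \emph{within maximum delay $\ell$} if no finite
delay exceeds $\ell$.
\end{dfn}

Allowing real Ct values covers both the integer model of \cite{WGV23} and
its extension in \cite[Remark~6]{WGV23}. Our protocols run one test per
round and output $\bm x$ explicitly.

\section{Many Infections and Collinear Results}\label{sec:main}

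\subsection{Ten tests for three patients---an example}

Let the patients be persons $4$, $6$, and $9$, with $x_4=23$, $x_6=30$,
and $x_9=16$.

Encoding: Test $t=0,1,2,\dotsc$ contains everyone not yet reported, with
person $j$ delayed by $tj$ cycles. The first results are thus
$c_t=\min(23+4t,\,30+6t,\,16+9t)$. Note that person $4$ masks person $6$
for every $t\ge0$.

Decoding: Plot the points $(t,c_t)$ on a board, as in
Table~\ref{tab:example}. The points with $t=2,3,4$ are the first three to
be collinear. Their line is $23+4t$, so we report $x_4=23$ and erase them.
Person $6$ is now unmasked, and the next three points reveal her. The
points with $t=0,1$ have remained on the board all along, and test $8$
completes their triple. Test $9$ is negative.

\begin{table}
\caption{A run of the protocol. Points on the board are listed by their
first coordinates.}\label{tab:example}
\centering
\begin{tabular}{ccccc}
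\toprule
$t$ & $c_t$ & Collinear triple & Line & Board afterward\\
\midrule
$0$ & $16$ &         &         & $0$\\
$1$ & $25$ &         &         & $0,1$\\
$2$ & $31$ &         &         & $0,1,2$\\
$3$ & $35$ &         &         & $0,1,2,3$\\
$4$ & $39$ & $2,3,4$ & $23+4t$ & $0,1$\\
$5$ & $60$ &         &         & $0,1,5$\\
$6$ & $66$ &         &         & $0,1,5,6$\\
$7$ & $72$ & $5,6,7$ & $30+6t$ & $0,1$\\
$8$ & $88$ & $0,1,8$ & $16+9t$ & empty\\
$9$ & $\infty$ &     &         & empty\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A plot-and-erase protocol}\label{sec:protocol}

Start with the pool $U\coloneqq[N]$ and an empty board. For
$t=0,1,2,\dotsc$, do the following.
\begin{itemize}
\item \emph{Test.} Query $c_t\coloneqq\min_{j\in U}(x_j+jt)$. If
  $c_t=\infty$, declare everyone in $U$ healthy and stop.
\item \emph{Plot.} Put the point $(t,c_t)$ on the board.
\item \emph{Erase.} If some three points on the board are collinear,
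  choose one such triple. Let its line have slope $j$ and intercept $v$.
  Report $x_j=v$, remove $j$ from $U$, and erase the three points.
\end{itemize}

\subsection{Three tests per patient}

\begin{thm}[Many patients, one pool]\label{thm:main}
For all $N$ and $D$, the plot-and-erase protocol, which does not depend on
$D$, is a $(3D+1)$-$(3D+1,N,D)$-tropical protocol.
\end{thm}

\begin{proof}
Give each patient $i$ the line $s\mapsto x_i+is$. Call the pointwise
minimum of the lines of the patients currently in $U$ the
\emph{envelope}. We claim that all reports are correct and that, between
rounds,
\begin{enumerate}
\item[(A)] every point on the board lies on the envelope, and
\item[(B)] no three points on the board are collinear.
\end{enumerate}
This holds at the start. A new point lies on the envelope by the
definition of the test, so we need only examine a round that erases a
triple.

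By (A), the middle point of the triple lies on the line of some patient
$i\in U$, and the two outer points lie on or below that line. If either
were strictly below, the middle point would be too, as it is interior to
the segment joining them. So the line of the triple is the line of $i$,
and the report is correct.

By (B), the triple consists of the new point and two old ones. Hence only
old points remain, and (B) is restored. Also by (B), no third old point
lies on the line of $i$. Each remaining point therefore lies on the line
of another patient in $U$, and (A) survives the removal of $i$. This
proves the claim.

Now suppose that $k$ patients have been reported by the end of some round.
Then $3k$ points have been erased. By (A) and (B), the points on the board
lie on at most $D-k$ lines, at most two on each. So the number of positive
tests so far is at most
\[
  3k+2(D-k)\le3D.
\]
Thus one of the first $3D+1$ tests is negative, at which time everyone in
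$U$ is indeed healthy.
\end{proof}

\subsection{Limiting the delays}

The $3D+1$ theorem is a statement about unlimited delays
\cite[Table~II]{WGV23}. Even so, the protocol of \cite{WGV23} never delays
by more than $N$ cycles, while ours may delay by up to $3DN$. The next
theorem, proved in the appendix, serves readers who need short delays.

\begin{thm}[Many patients, short delays]\label{thm:short}
Let $\ell,L\ge1$ be integers with $N\le(\ell+1)^L$. Put
$T\coloneqq3D+1$ if $L=1$ and $T\coloneqq(L+3)D+1$ otherwise. Then there
is a $T$-$(T,N,D)$-tropical protocol within maximum delay $\ell$ that does
not depend on $D$.
\end{thm}

\begin{rem}
For $N\ge2$, the case $L=1$ gives $3D+1$ tests within maximum delay $N-1$.
Since $L+3\le4L$, the theorem also implies the bound
$4D\lceil\log_\ell N\rceil+1$ of \cite[Theorem~41]{WGV23}. In the other
direction, a test on $\bm x\in\{0,\infty\}^N$ has at most $\ell+2$
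possible results, so every protocol needs $T\ge\log_{\ell+2}\binom ND$.
For fixed $D\ge1$ and $\ell$, as $N\to\infty$, our main term is therefore
optimal up to the factor $\log(\ell+2)/\log(\ell+1)$.
\end{rem}

\section{Discussion}\label{sec:discussion}

\subsection{What became unnecessary}

In \cite{WGV23}, every third test is tailored to a suspect. If she is the
wrong one, the tests already spent must be salvaged. Lemmas 36, 38, and 39
of that paper extract what those tests still say, the piles store it, and
the budget function checks that nothing has been wasted.

The plot-and-erase protocol has no suspects, so there is no failed check
to recover from. A result that cannot yet be interpreted stays on the
board until two others line up with it. Every positive test ends up in
exactly one erased triple.

\subsection{Open problems}

With exactly $D$ patients, the plot-and-erase protocol uses exactly $3D+1$
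tests. Can another protocol achieve a leading constant below $3$,
uniformly in $N$ and in the Ct values? For limited delays, can the base
$\ell+1$ in Theorem~\ref{thm:short} be raised to $\ell+2$ while the
additive term stays $O(D)$?

\appendices

\section{Digit by Digit (Proof of Theorem~\ref{thm:short})}

This appendix reuses two ideas of \cite[Section~VIII and
Appendix~C]{WGV23}: finding a patient one digit at a time, and splitting a
pile when a guess fails. The saving comes from not checking each digit. We
move on to the next digit for as long as the results are positive.

Label the persons with distinct strings in $\{0,\dotsc,\ell\}^L$, and let
$d_h(i)$ be the $h$th digit of person $i$. We use two kinds of tests on a
set $J$, both within maximum delay $\ell$:
\[
  \Flat(J)\coloneqq\min_{i\in J}x_i,\qquad
  \Ramp_h(J)\coloneqq\min_{i\in J}\bigl(x_i+d_h(i)\bigr).
\]

\begin{lem}\label{lem:pointer}
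Let $a\coloneqq\Ramp_h(J)$ be finite, and let $b\in\mathbb R$ satisfy
$x_i\ge b$ for all $i\in J$. Define
\begin{align*}
  J^{\le}&\coloneqq\{i\in J\mid d_h(i)\le a-b\},\\
  J^{=}&\coloneqq\{i\in J\mid d_h(i)=a-b\}.
\end{align*}
Then $\Ramp_h(J^{\le})=a$, and every $i\in J^{\le}$ with $x_i=b$ lies in
$J^{=}$.
\end{lem}

\begin{proof}
A person $i$ who attains $a$ has $d_h(i)=a-x_i\le a-b$. A person $i\in J$
with $x_i=b$ has $b+d_h(i)\ge a$.
\end{proof}

The protocol keeps the set $U$ of unreported persons and a family of
disjoint subsets of $U$, called \emph{piles}. Each pile $I$ has a known
finite \emph{value} $\Flat(I)$. At first $U=[N]$ and there are no piles.
The sets $J^{\le}$ and $J^{=}$ always refer to the current $J,h,a,b$.
\begin{enumerate}
\item \emph{Begin a search.} If there is no pile, query $\Flat(U)$; if the
  result is negative, declare $U$ healthy and stop, and otherwise make $U$
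  a pile. Choose a pile $I$ and let $b$ be its value. Set
  $(J,h)\coloneqq(I,1)$ and query $a\coloneqq\Ramp_1(J)$.
\item \emph{Descend.} If $h<L$, query $a'\coloneqq\Ramp_{h+1}(J^{=})$; if
  it is positive, replace $(J,h,a)$ by $(J^{=},h+1,a')$ and repeat this
  step. When $h=L$ or $a'$ is negative, go to step~3.
\item \emph{Split or report.} Query $b'\coloneqq\Flat(J^{\le})$.
  \begin{itemize}
  \item If $b'>b$, split $I$ into the pile $I\setminus J^{\le}$ of value
    $b$ and the pile $J^{\le}$ of value $b'$. Replace $(I,J,b)$ by
    $(J^{\le},J^{\le},b')$ and go to step~2.
  \item If $b'=b$, report the sole member of $J^{=}$ with Ct value $b$ and
    remove her from $U$. Drop $I$ from the family of piles, leaving its
    other members in $U$, and go to step~1.
  \end{itemize}
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
We check that, throughout a search, $J\subseteq I$, $\Flat(I)=b$,
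$\Ramp_h(J)=a<\infty$, and the members of $J$ share their first $h-1$
digits. Step~1 establishes these properties and step~2 preserves them. In
step~3 we have $b'\ge b$ because $J^{\le}\subseteq I$.
Lemma~\ref{lem:pointer} gives $\Ramp_h(J^{\le})=a$, so $b'$ is finite.

If $b'>b$, the members of $I$ with Ct value $b$ lie outside $J^{\le}$. So
the two new piles have the stated values, and the properties persist. If
$b'=b$, the lemma shows that $J^{=}$ contains a patient with Ct value $b$.
Then $h=L$, for otherwise step~2 would have descended. The members of
$J^{=}$ thus share all $L$ digits, so there is only one, and the report is
correct.

It remains to count. The piles are disjoint and each contains an
unreported patient, so the number of piles plus the number of reports is
at most $D$. A report leaves this sum unchanged. A split or a positive
test of $\Flat(U)$ raises it by one, so there are at most $D$ such events
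in total. Charge each event for its flat test and, if it is a split with
$h<L$, for the negative ramp test just before it. This accounts for at
most $2D$ tests, and for at most $D$ if $L=1$.

Apart from these, a search uses $L$ positive ramp tests, one for each $h$,
and one flat test that ends it with a report. There are at most $D$
searches, followed by one negative test of $\Flat(U)$. The total is at
most $2D+(L+1)D+1$, and at most $D+2D+1$ if $L=1$.
\end{proof}

\end{document}
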